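# Why Is Out-of-Distribution Detection Not Learnable? A Proof with One Unseen Point

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector is trained on in-distribution (ID) data alone and must reject test points from classes it has never seen. Fang, Li, Lu, Dong, Han and Liu proved that this task is not PAC learnable for hypothesis spaces of finite VC dimension, under mild conditions, even when the ID and OOD supports are disjoint. We prove their theorem in a few lines by asking what the detector does at one unseen point. The proof uses no external result, drops the VC assumption, and gives an explicit lower bound for every loss and any number of classes. We then give short proofs of their other principal results, including the characterization of learnability for neural networks. The one exception is the necessity of their compatibility condition, which we show to be false in general.

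## 1 Introduction

A deployed classifier may meet inputs from none of its training classes. OOD detection asks it to reject these inputs and classify the rest, although it has seen no example of an input to reject. Fang et al. [1] developed a PAC theory of this problem.

Their central result is the impossibility theorem for the *separate space*, in which ID and OOD data have disjoint supports [1, Theorem 5]. It yields their characterization for neural networks: some architecture learns in the separate space exactly when the feature space is finite [1, Theorem 10].

The original proof derives a multilinear identity for optimal risks and converts it into a statement about common minimizers. It then uses the Sauer–Shelah lemma to find a pattern that the hypothesis space cannot express. Garov and Chaudhuri [3] later showed that detection also fails when all binary classifiers are allowed. Their setting is realizable. The theorem of [1] is agnostic, so a learner is excused on any domain where the whole hypothesis space performs badly. This suggests the following question.

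> *Is there one elementary argument that proves the agnostic impossibility theorem, whatever the capacity of the hypothesis space?*

**Main Results.** There is (Theorem 1). Draw the training sample and one test point uniformly from a large finite set. The learner must accept the test point, because it is an ID point. But the test point is almost certainly missing from the sample. In that case the sample is exactly a uniform sample from the other points, and the test point could be the entire OOD distribution. So the learner must also reject it. Appendix A contains the complete proof.

The only preparation is that an affine function on an interval is largest at an endpoint (Lemma 1). The same observation shortens the proofs of the other principal results of [1].

| Result in [1] | Here | Change in the statement |
|---|---|---|
| **Theorem 5 (separate space)** | **Theorem 1** | no VC assumption, explicit bound |
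| Theorem 4 (total space) | Theorem 2 | none |
| Theorems 6, 7 (finite feature space) | Theorem 3 | explicit rate |
| Theorem 8 (finitely many ID distributions) | Theorem 4 | "if" strengthened, "only if" refuted |
| Theorem 9 (bounded densities) | Theorem 5 | faster rate |
| **Theorem 10 (networks, separate space)** | **Theorem 6** | explicit width |
| Theorem 11 (networks, bounded densities) | Theorem 7 | none |

No lemma of [1] is used. Only Theorems 5 and 7 rely on published results, namely two standard facts stated where they are needed.

**Implications.** The original theorem leaves open the possibility that infinite VC dimension restores learnability. Theorem 1 excludes this in the full generality of [1]. It also shows that on a finite feature space, a network needs a number of samples proportional to the size of that space.

## 2 Learning Setups

We use the model of [1] with lighter notation. The feature space is $\mathcal X\subset\mathbb R^d$, the ID labels are $\mathcal Y=\{1,\dots,K\}$, and $K+1$ is the OOD label.

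**Domain Spaces.** A *domain* $(P,Q,\alpha)$ consists of an ID distribution $P$ on $\mathcal X\times\mathcal Y$, an OOD distribution $Q$ on $\mathcal X$, and an OOD proportion $\alpha\in[0,1)$. A *domain space* is a set of domains. We write $P_X$ for the marginal of $P$ on $\mathcal X$ and $\delta_x$ for the point mass at $x$.

**Hypothesis Spaces.** A hypothesis space $\mathcal H$ is a nonempty set of maps $h:\mathcal X\to\{1,\dots,K+1\}$. A hypothesis *accepts* the points of
$$I(h)=\{x: h(x)\ne K+1\}$$
and *rejects* the others.

Let $\mathcal H^{\rm in}$ be a nonempty set of maps $\mathcal X\to\mathcal Y$. Let $\mathcal H^{\rm b}$ be a set of binary detectors, which we identify with the sets they accept. Then $\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$ consists of the hypotheses that agree with some $g\in\mathcal H^{\rm in}$ on some $T\in\mathcal H^{\rm b}$ and reject every point outside $T$.

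**Loss and Risks.** The loss $\ell\ge0$ satisfies $\ell(y,y')=0$ exactly when $y=y'$. Let $a>0$ be its smallest nonzero value and $B$ its largest value. Put
$$R_P(h)=\mathbb E_{(x,y)\sim P}\,\ell(h(x),y),\qquad R_Q(h)=\mathbb E_{x\sim Q}\,\ell(h(x),K+1),$$
and $R^\alpha=(1-\alpha)R_P+\alpha R_Q$. Infima of risks are over $\mathcal H$ unless marked otherwise.

**Learnability.** An algorithm $\mathbf A$ maps finite labeled samples to $\mathcal H$.

**Definition 1.** The algorithm $\mathbf A$ has *rate* $\epsilon$ in a domain space if, for every domain $(P,Q,\alpha)$ in it and every $n\ge1$,
$$\mathbb E_{S\sim P^n}R^\alpha(\mathbf A(S))\le\inf R^\alpha+\epsilon(n).$$
OOD detection is *learnable* for $\mathcal H$ in that space if some algorithm has a rate decreasing to $0$.

As in [1], we assume the measurability needed for these expectations. The proof of Theorem 1 uses only finitely supported distributions, so the issue does not arise there.

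## 3 Learning in Prior-unknown Spaces

A domain space is *prior-unknown* if it contains $(P,Q,\alpha)$ for every $\alpha\in[0,1)$ as soon as it does for one. We regard such a space as a set of pairs $(P,Q)$. Four kinds from [1] are used below.

- The **total space** contains all pairs.
- The **separate space** contains all pairs with $\operatorname{supp}P_X\cap\operatorname{supp}Q=\emptyset$.
- A **finite-ID-distribution space** is a set of pairs in which only finitely many $P$ occur.
- A **density-based space** with parameters $\mu,b$ is a set of pairs for which $(P_X+Q)/2$ has a density with respect to the measure $\mu$ that lies in $[1/b,b]$ $\mu$-almost everywhere.

**Lemma 1.** *In a prior-unknown space, $\mathbf A$ has rate $\epsilon$ if and only if, for every pair $(P,Q)$ and every $n$,*
$$\mathbb E_{S\sim P^n}R_P(\mathbf A(S))\le\inf R_P+\epsilon(n),\tag{ID}$$
$$\mathbb E_{S\sim P^n}R_Q(\mathbf A(S))\le\inf R_Q+\epsilon(n).\tag{OOD}$$

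This is a form of [1, Theorem 1]. Its value is that the two infima may be attained by different hypotheses. To prove a lower bound, we never need a hypothesis that is good for $P$ and $Q$ together.

## 4 Impossibility Theorems

The main theorem keeps the following assumption of [1].

**Assumption 1.** Every point of $\mathcal X$ is rejected by some member of $\mathcal H$.

> **Theorem 1 (Separate Space).** *Let Assumption 1 hold, and let $N\ge2$ be an integer. If some member of $\mathcal H$ accepts more than $N$ points, then every rate in the separate space satisfies*
> $$\epsilon(n)\ge\frac a2\Big(1-\frac nN\Big).$$
> *In particular, if $\sup_{h\in\mathcal H}|I(h)|=\infty$, then $\epsilon(n)\ge a/2$ for all $n$, and OOD detection is not learnable for $\mathcal H$ in the separate space.*

Theorem 5 of [1] is the final conclusion under the additional assumption that $\{I(h):h\in\mathcal H\}$ has finite VC dimension.

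The proof applies unchanged to randomized algorithms, and for these the factor $1/2$ cannot be improved. With $K=1$ and the zero-one loss, tossing a fair coin between the two constant hypotheses has rate $1/2$.

When the supports may overlap, a single point suffices.

> **Theorem 2 (Total Space).** *If two members of $\mathcal H$ accept different sets, then OOD detection is not learnable for $\mathcal H$ in the total space.*

## 5 When OOD Detection Succeeds

The positive results involve the following conditions, numbered as in [1].

**Condition 1 (Linearity).** For every domain, $\inf R^\alpha=(1-\alpha)\inf R_P+\alpha\inf R_Q$.

**Condition 2 (Cost of Rejection).** For all $y,y'\in\mathcal Y$, $\ell(y',y)\le\ell(K+1,y)$.

**Condition 3 (Compatibility).** For every $P$ in the space and every $\eta>0$, a single $h\in\mathcal H$ satisfies $R_P(h)\le\inf R_P+\eta$ and $R_Q(h)\le\inf R_Q+\eta$ for all $Q$ paired with $P$.

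**Realizability.** For every domain, some $h\in\mathcal H$ has $R^\alpha(h)=0$.

**The Separate Space.** On a finite feature space, it is enough to reject every point that was not sampled.

> **Theorem 3.** *Let $|\mathcal X|=m<\infty$.*
>
> *(i) Suppose Condition 2 holds and $\mathcal H=\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$, where $\mathcal H^{\rm b}$ contains every nonempty subset of $\mathcal X$. Then OOD detection is learnable in the separate space with rate $B\sqrt{Km/n}+Bm/(n+1)$.*
>
> *(ii) Suppose $K=1$, Assumption 1 holds, and $\mathcal H$ contains the constant $1$. Then OOD detection is learnable in the separate space if and only if every nonempty subset of $\mathcal X$ equals $I(h)$ for some $h\in\mathcal H$.*

**Finite-ID-Distribution Spaces.** Theorem 8 of [1] asserts that, for bounded $\mathcal X$, learnability in such a space is equivalent to Condition 3. One direction needs a correction.

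> **Theorem 4.** *In a finite-ID-distribution space, Condition 3 implies learnability with rate $O(1/n)$. The converse holds if the space has finitely many pairs. It fails in general, even when $K=1$ and $\mathcal X$ is bounded.*

**Density-based Spaces.** Here it is enough to fit the sample while accepting as little volume as possible.

> **Theorem 5.** *In a density-based space, Realizability implies Condition 3. If in addition $\mu(\mathcal X)<\infty$ and $\mathcal H$ has finite Natarajan dimension, then OOD detection is learnable with rate $O(\log(n+1)/n)$.*

The rate stated in [1, Theorems 8 and 9] is $O(n^{-(1-\theta)/2})$ for each $\theta\in(0,1)$.

## 6 Connecting the Theory to Networks

Fix layer widths $(l_1,\dots,l_g)$ with $g\ge3$, $l_1=d$ and $l_g=l$. Let $\mathbf f:\mathcal X\to\mathbb R^l$ range over the fully-connected ReLU networks (FCNNs) with these widths and an affine output layer.

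**FCNN-based Hypothesis Spaces.** Here $l=K+1$ and $h(x)=\arg\max_k f^k(x)$, with ties going to the largest index.

**Score-based Hypothesis Spaces.** Here $\mathcal H=\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$, where $\mathcal H^{\rm b}$ consists of the sets $\{x:E(\mathbf f(x))\ge\lambda\}$. For a fixed temperature $\tau>0$, the score and threshold are either
$$E(v)=\max_k\frac{e^{v_k/\tau}}{\sum_j e^{v_j/\tau}},\quad\lambda\in(1/l,1),\qquad\text{or}\qquad E(v)=\tau\log\sum_j e^{v_j/\tau},\quad\lambda>0.$$
These are the softmax and energy scores.

> **Theorem 6.** *Let Condition 2 hold, and let $\mathcal H$ be FCNN-based or score-based. If $\mathcal X$ is infinite, no architecture makes OOD detection learnable in the separate space. If $\mathcal X$ is finite, every architecture whose hidden layers all have width at least $|\mathcal X|$ does.*

In the ordering of architectures used in [1], the latter are exactly those above $(d,|\mathcal X|,l)$. Theorem 6 therefore contains both assertions of [1, Theorem 10].

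> **Theorem 7.** *Let $K=1$, and let $\mathcal H$ be FCNN-based or score-based. Consider a density-based space with $\mu(\mathcal X)<\infty$ in which $\inf R^\alpha$ is attained for every domain. Then learnability, Condition 1, Realizability and Condition 3 are equivalent.*

## 7 Discussion

**Understanding the Simplification.** The proof of [1, Theorem 5] passes through Theorem 1 and Lemmas 1, 3, 4 and 5 of that paper, together with the Sauer–Shelah lemma. Most of this work concerns optimal risks of mixtures. We use only the endpoints $\alpha=0$ and $\alpha=1$, with distributions whose optimal risks there are visibly zero. What remains is one conditioning and a union bound.

The saving carries over to networks. The proof of [1, Theorem 10] uses VC bounds for networks, universal approximation and the Tietze extension theorem. In Theorem 6, the negative half needs only constant networks, and the positive half needs only a triangular matrix and Theorem 3.

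**Understanding Finite Feature Spaces.** Digital images form a finite set, so Theorem 6 makes detection learnable for them in principle. However, Theorem 1 with $N=|\mathcal X|-1$ shows that excess risk $a/4$ already requires $n\ge(|\mathcal X|-1)/2$. Useful guarantees must therefore come from restrictions on the distributions, as in Theorem 5.

## 8 Related Work

**OOD Detection Theory.** The model, the conditions and the original theorems are due to Fang et al. [1]. Their journal version [2] adds results for AUC and keeps the VC-based proof for the separate space.

The closest later work is by Garov and Chaudhuri [3], who removed the VC assumption for one ID class, the zero-one loss and the space of all classifiers. They prove a no-free-lunch theorem for domain spaces that shatter arbitrarily large sets and are closed under mass shifting. On $\mathbb R^d$, they also rule out learners that choose their sample size adaptively, using domains realizable by the sets $[0,1]\setminus\{x\}$. We do not recover that adaptive result.

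The explanation of the impossibility by indistinguishable ID distributions is thus already in [3]. Deducing the agnostic theorem from their no-free-lunch theorem would require a reduction such as Lemma 1 in addition to that theorem's proof. Our argument goes directly from Lemma 1 to the conclusion, without shattering or continuous distributions.

**Learning from Positive Examples.** For $K=1$, OOD detection is closely related to learning from positive examples [4, 5, 6]. The idea that deleting one point from a uniform distribution goes unnoticed is familiar from lower bounds in that area, and we do not claim it. Our contribution is to see that, with Lemma 1, it proves the whole agnostic theorem, even if no hypothesis separates the deleted point from the rest.

Ben-David et al. [7] characterize proper positive-only learning. Their device of spreading an unavoidable false positive over many locations is also the mechanism of our counterexample in Theorem 4.

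**Other Ingredients.** The learners in Theorems 3–5 are streamlined versions of those in [1]. The last is a minimum-volume rule in the spirit of [8]. For binary labels and two-sided density bounds, a nearly $1/n$ rate also appears in [9]. The triangular interpolation in Theorem 6 is from Zhang et al. [10].

## 9 Conclusions

The impossibility theorem of [1] follows from two conflicting demands on a single unseen point, and capacity plays no role in it. Treating the ID and OOD guarantees separately also gives short proofs of the positive results. It further shows that compatibility is sufficient, but not always necessary, when there are finitely many ID distributions.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $(P,Q)$ and $n$. Definition 1 says that, for every $h\in\mathcal H$, the function
$$\alpha\mapsto\mathbb E_{S\sim P^n}R^\alpha(\mathbf A(S))-R^\alpha(h)$$
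is at most $\epsilon(n)$ on $[0,1)$. The function is affine, so this holds exactly when its values at $0$ and $1$ are at most $\epsilon(n)$. These two bounds, for all $h$, are (ID) and (OOD). ∎

**Proof of Theorem 1.** Let $\mathbf A$ have rate $\epsilon$. Choose $h_0\in\mathcal H$ and a set $C\subsetneq I(h_0)$ of $N$ points. For nonempty $T\subset C$, let $P_T$ be uniform on $\{(x,h_0(x)):x\in T\}$. The pair $(P_T,\delta_z)$ lies in the separate space for every $z\in\mathcal X\setminus T$.

Draw $x_0,x_1,\dots,x_n$ independently and uniformly from $C$. Let $S=((x_i,h_0(x_i)))_{i=1}^n$, and let $F$ be the event $x_0\notin\{x_1,\dots,x_n\}$.

*The learner must accept $x_0$.* The sample has law $P_C^n$, the point $(x_0,h_0(x_0))$ is an independent draw from $P_C$, and $R_{P_C}(h_0)=0$. So (ID) gives
$$a\Pr[\mathbf A(S)\text{ rejects }x_0]\le\epsilon(n).$$

*The learner must reject $x_0$.* Given $F$ and $x_0=x$, the sample has law $P_{C\setminus\{x\}}^n$. Assumption 1 gives $\inf R_{\delta_x}=0$. So (OOD) for the pair $(P_{C\setminus\{x\}},\delta_x)$ gives, for every $x\in C$,
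$$a\Pr[\mathbf A(S)\text{ accepts }x_0\mid F,\ x_0=x]\le\epsilon(n).$$

Therefore
$$1-\frac nN\le\Pr[F]\le\Pr[\mathbf A(S)\text{ rejects }x_0]+\Pr[F\text{ and }\mathbf A(S)\text{ accepts }x_0]\le\frac{2\epsilon(n)}a.$$
If $\sup_h|I(h)|=\infty$, let $N\to\infty$ with $n$ fixed. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Some point $x$ receives an ID label $y$ from one hypothesis and is rejected by another. For $P=\delta_{(x,y)}$ and $Q=\delta_x$, both infima in Lemma 1 vanish and the sample is deterministic. The label $\mathbf A(S)(x)$ cannot equal both $y$ and $K+1$, so $\epsilon(n)\ge a$. ∎

**Proof of Theorem 3.** (i) Let $\hat P$ be the empirical distribution of $S$, and let $\hat g$ minimize $R_{\hat P}$ over the finite set $\mathcal H^{\rm in}$. Let $\mathbf A(S)\in\mathcal H$ agree with $\hat g$ at the sampled points and reject all others. Almost surely the sampled points lie in $\operatorname{supp}P_X$, so $R_Q(\mathbf A(S))=0$. This gives (OOD).

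Let $M$ be the $P_X$-mass of the unsampled points. Since $\hat g$ minimizes the empirical risk, and two losses differ by at most $B$,
$$R_P(\mathbf A(S))\le R_P(\hat g)+BM\le\min_{\mathcal H^{\rm in}}R_P+B\|\hat P-P\|_1+BM.$$
Each $\hat P(x,y)$ has mean $P(x,y)$ and variance at most $P(x,y)/n$. Writing $p_x=P_X(\{x\})$, we obtain
$$\mathbb E\|\hat P-P\|_1\le\sum_{x,y}\sqrt{\frac{P(x,y)}n}\le\sqrt{\frac{Km}n},\qquad\mathbb EM=\sum_xp_x(1-p_x)^n\le\frac m{n+1}.$$
The last step holds because $(n+1)p(1-p)^n$ is a binomial probability.

By Condition 2, replacing ID predictions by rejections cannot decrease $R_P$. Hence $\min_{\mathcal H^{\rm in}}R_P\le\inf R_P$. This gives (ID), and Lemma 1 applies.

(ii) Sufficiency is the case $K=1$ of (i), where Condition 2 is automatic.

For necessity, the constant $1$ accepts $\mathcal X$, so consider $\emptyset\ne T\subsetneq\mathcal X$. Let $P$ be uniform on $T\times\{1\}$, and pair it with each $\delta_x$ for $x\notin T$. All the infima in Lemma 1 vanish. By (ID), the expected number of rejected points of $T$ is at most $|T|\epsilon(n)/a$. By (OOD), each $x\notin T$ is accepted with probability at most $\epsilon(n)/a$. Thus, for large $n$,
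$$\mathbb E\,|I(\mathbf A(S))\,\triangle\,T|\le m\epsilon(n)/a<1.$$
Some output of $\mathbf A$ therefore accepts exactly $T$. ∎

## Appendix C. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** *Sufficiency.* Let $P_1,\dots,P_r$ be the distinct ID distributions. Choose $\gamma>0$ and measurable sets $U_1,\dots,U_s$ such that
$$\rho(P,P')=\max_k|P(U_k)-P'(U_k)|$$
satisfies $\rho(P_i,P_j)\ge2\gamma$ for $i\ne j$. Select the $P_i$ closest in $\rho$ to the empirical distribution $\hat P$. Output the hypothesis that Condition 3 supplies for $P_i$ and $\eta=1/n$.

The selection is correct unless $\rho(P,\hat P)\ge\gamma$. By Chebyshev's inequality, this has probability at most $s/(4n\gamma^2)$. So (ID) and (OOD) hold with $\epsilon(n)=1/n+Bs/(4n\gamma^2)$.

*Finitely many pairs.* Suppose $P$ is paired with $Q_1,\dots,Q_k$. The excess risks of $\mathbf A(S)$ for $R_P,R_{Q_1},\dots,R_{Q_k}$ are nonnegative, and by Lemma 1 their sum has expectation at most $(k+1)\epsilon(n)$. Some sample therefore makes all of them at most $(k+1)\epsilon(n)$. Taking $n$ large gives Condition 3.

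*Counterexample.* Let $K=1$, $\mathcal X=[0,1]\cup[2,3]$ and $\mathcal H=\{h_t:t\in[2,3]\}$, where $I(h_t)=[0,1]\cup\{t\}$. Let $P$ be uniform on $[0,1]\times\{1\}$, and take the pairs $(P,\delta_z)$ for $z\in[2,3]$. Then $\inf R_P=\inf R_{\delta_z}=0$.

Let $\mathbf A(S)=h_{x_1+2}$, where $x_1$ is the first sampled point. Its ID risk is zero. For each fixed $z$, its OOD risk is zero almost surely. So OOD detection is learnable. But every $h_t$ has $R_{\delta_t}(h_t)\ge a$, so Condition 3 fails for $\eta<a$. ∎

The gap in the proof of [1, Theorem 8] is the passage from bounds in expectation, one for each $Q$, to a single sample that is good for all $Q$. The same step occurs in the proof of [1, Theorem 11]. That statement is nevertheless true, as Theorem 7 shows.

The next proof uses the standard bound for consistent hypotheses. It follows from the $\varepsilon$-net theorem [11] and Natarajan's polynomial bound on the growth function [12].

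**Fact 1.** *If $\mathcal H$ has finite Natarajan dimension, there is a constant $c$, depending only on that dimension and $K$, such that for all $P$ and $n$,*
$$\mathbb E_{S\sim P^n}\sup\big\{P[h(x)\ne y]:h\in\mathcal H\text{ makes no error on }S\big\}\le\frac{c\log(n+1)}n,$$
*where $\sup\emptyset=0$.*

**Proof of Theorem 5.** Let $p$ and $q$ be the $\mu$-densities of $P_X$ and $Q$, so that $2/b\le p+q\le2b$ almost everywhere. Realizability at $\alpha=1/2$ gives $h^*\in\mathcal H$ with $R_P(h^*)=R_Q(h^*)=0$. Put $G=I(h^*)$. Up to $\mu$-null sets, $p=0$ outside $G$, while $q=0$ and $p\ge2/b$ on $G$.

Thus $G=\{p>0\}$ up to a null set, and the latter set depends only on $P$. The same reasoning shows that every $Q'$ paired with $P$ vanishes on $\{p>0\}$. So $R_{Q'}(h^*)=0$ for all such $Q'$, which proves Condition 3.

For the second claim, consider the hypotheses that make no error on $S$. Output one, $\hat h$, whose accepted set $J$ has $\mu$-measure within $1/n$ of the infimum among them. If there are none, output any hypothesis.

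Almost surely $h^*$ is a candidate, so $\mu(J)\le\mu(G)+1/n$. Since $\mu$ is finite,
$$\mu(J\setminus G)\le\mu(G\setminus J)+1/n.$$
Let $e=P[\hat h(x)\ne y]$. Every rejected ID point is an error, so $e\ge(2/b)\,\mu(G\setminus J)$. Hence
$$Q(J)\le2b\,\mu(J\setminus G)\le b^2e+2b/n.$$
Finally, $R_P(\hat h)\le Be$ and $R_Q(\hat h)\le BQ(J)$. Fact 1 bounds $\mathbb Ee$, and Lemma 1 finishes the proof. ∎

## Appendix D. Proofs of Theorems 6 and 7

**Proof of Theorem 6.** In each case, one output vector causes acceptance and another causes rejection. With $e_k$ the standard basis vectors and $t$ large, we may take:

- $e_1$ and $e_{K+1}$ for an FCNN-based space;
- $te_1$ and $0$ for the softmax score;
- $t(1,\dots,1)$ and $-t(1,\dots,1)$ for the energy score.

Every architecture computes all constant functions. So $\mathcal H$ contains a hypothesis that accepts everything and one that rejects everything. If $\mathcal X$ is infinite, Theorem 1 applies.

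Now let $\mathcal X=\{x_1,\dots,x_m\}$. Choose $w\in\mathbb R^d$ for which the numbers $t_i=\langle w,x_i\rangle$ are distinct. Relabel so that $t_1<\dots<t_m$, and choose $t_0<t_1$. The $m$ ReLU units
$$x\mapsto\max\{\langle w,x\rangle-t_{j-1},0\},\qquad j=1,\dots,m,$$
evaluated at $x_1,\dots,x_m$ form a triangular matrix with positive diagonal. A linear output layer on these units therefore realizes every map $\mathcal X\to\mathbb R^l$. Extra units can be given zero weights, and extra hidden layers can copy the $m$ nonnegative values.

So in the score-based case, $\mathcal H^{\rm b}$ contains all subsets of $\mathcal X$. In the FCNN-based case, $\mathcal H$ contains all maps $\mathcal X\to\{1,\dots,K+1\}$, so it equals $\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$ with both factors unrestricted. Theorem 3(i) applies in both cases. ∎

The last proof needs the finiteness of the VC dimension of a fixed architecture, which [1] also cites. We use the following form of it.

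**Fact 2** ([13, 14]). *If $W\subset\mathbb R^d\times\mathbb R^k$ is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$, then the sets $\{x:(x,\theta)\in W\}$, for $\theta\in\mathbb R^k$, form a family of finite VC dimension.*

**Proof of Theorem 7.** We always have $\inf R^\alpha\ge(1-\alpha)\inf R_P+\alpha\inf R_Q$. Condition 3 gives the reverse inequality up to any $\eta>0$. Learnability gives it up to $\epsilon(n)$, by adding (ID) and (OOD) with weights $1-\alpha$ and $\alpha$. So each of them implies Condition 1.

As shown in the proof of Theorem 6, $\mathcal H$ contains both constant hypotheses. Since $K=1$, this gives $\inf R_P=\inf R_Q=0$. Condition 1 then gives $\inf R^\alpha=0$, and attainment gives Realizability.

Finally, the relation "the network with weights $\theta$ accepts $x$" is definable as in Fact 2. So $\mathcal H$ has finite VC dimension, which for two labels equals its Natarajan dimension. By Theorem 5, Realizability implies both learnability and Condition 3. ∎
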